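# Necessary and sufficient conditions for the convergence of entropic proximal point algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the kernels $\phi$ for which the scheme

$$x^{k+1}=\operatorname{argmin}_{y\in\mathbb R^n_+}\ f(y)+\lambda_k\sum_{i=1}^n x_i^k\,\phi(y_i/x_i^k)$$

solves every inf-compact convex problem in dimension $n\ge3$, from every positive starting point and for every relaxation sequence with $\sum\lambda_k^{-1}=\infty$. The kernels considered are differentiable and strictly convex, with $\phi'(0^+)=-\infty$ and $\phi'(t)=t-1+O((t-1)^2)$ near $1$. The values always converge to the optimum if and only if $\phi'(t)\le\log t$ for all $t>0$. The iterates always converge to a minimizer if and only if, in addition, $t\phi'(t)$ stays bounded as $t\to0$. The sufficiency of the first condition for the values is classical; the other three implications are new. If the first condition fails at a single point, there is a Lipschitz convex function on $\mathbb R^3$ for which the iterates converge to a nonoptimal point from an open set of starting points. In particular, the exponential method of multipliers with quadratic extrapolation and a common penalty parameter can fail on a convex program satisfying Slater's condition.

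**Keywords:** proximal point algorithm, $\phi$-divergence, entropic methods, multiplier methods, nonlinear rescaling

**AMS:** 90C25, 90C30, 65K05

## 1. Introduction

We consider the convex problem

$$\min_{x\in\mathbb R^n_+}f(x)\tag{1.1}$$

and the entropic proximal point scheme

$$x^{k+1}=\operatorname{argmin}_{y\in\mathbb R^n_+}\ f(y)+\lambda_k\Psi(x^k,y),\qquad \Psi(x,y)=\sum_{i=1}^n x_i\,\phi\Big(\frac{y_i}{x_i}\Big).\tag{1.2}$$

The kernel $\phi$ is normalized by $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. Our purpose is to identify exactly the kernels for which (1.2) solves (1.1).

Schemes of this form were introduced by Eggermont [10] and Teboulle [13]. Applied to a Lagrangian dual, they give the exponential method of multipliers [15] and the nonlinear rescaling methods [12]. Their convergence theory rests on two inequalities. Iusem, Svaiter and Teboulle [11] treated relaxation parameters lying between two positive constants, under the upper bound

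$$\phi'(t)\le\log t\qquad\text{for all }t>0.\tag{U}$$

Teboulle [14] admitted every sequence with $\sum\lambda_k^{-1}=\infty$. He obtained convergence of the values under (U), and convergence of the iterates when moreover

$$\phi'(t)\ge1-1/t\qquad\text{for all }t>0.\tag{1.3}$$

Together, (U) and (1.3) make the Kullback–Leibler distance to each solution decrease along the iterations.

The present work is motivated by the paper of Chrétien and Hero [9], who asked which assumptions on the regularization are really responsible for convergence. Their Theorem 5.2 shows that accumulation points are optimal for an almost arbitrary kernel, provided $\lambda_k$ is driven to zero by a rule depending on the current iterate. This suggests that (U) and (1.3) might be artifacts of the proofs. To our knowledge, it has not been decided whether either of them is needed.

We show that (U) is necessary and that (1.3) is not. What remains of (1.3) is the growth condition

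$$\sup_{0<t\le1}t\,|\phi'(t)|<\infty.\tag{L}$$

More precisely, for the kernels of Assumptions 1 below and inf-compact convex objectives, we prove the following.

- If (U) fails at one point, the iterates may converge to a nonoptimal point. This happens in dimension three, with constant $\lambda_k$, from an open set of starting points (Theorem 4.2).
- If (L) fails, the iterates may oscillate forever. This happens in dimension two, with $\lambda_k\to0$ faster than any prescribed rule requires (Theorem 4.3).
- If (U) and (L) hold, the iterates converge to a minimizer whenever $\sum\lambda_k^{-1}=\infty$ (Theorem 3.6).

The last statement needs a new argument. Without (1.3), the Kullback–Leibler distance to a solution can increase by a multiple of the squared Hellinger length of the step. When $\lambda_k\to0$, the decrease of $f$ no longer bounds the sum of these increases. We bound it using the fact that each iterate is separated from all later ones by a hyperplane. A determinant argument shows that the total increase is at most a power, smaller than one, of itself plus a constant.

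Some ingredients come from elsewhere. Bases of maximal determinant are the barycentric spanners of [3], and cutting time into phases of nearly constant volume is familiar from the chasing of nested convex bodies [1]. Our counterexamples prescribe the iterates and then interpolate a convex function, as Bolte and Pauwels do in [6]. The Bregman counterexample in [6] uses a specially built Legendre function, whereas ours apply to every kernel violating (U) or (L). Spurious boundary points of Bregman methods are studied in [8], and convergence of their iterates for definable objectives in [7]. A $\phi$-divergence is in general not a Bregman distance, and we make no definability assumption.

The paper is organized as follows. Section 2 presents the algorithm, and Section 3 proves convergence under (U) and (L). Section 4 shows that both conditions are necessary. Section 5 applies the results to classical divergences and to multiplier methods. A counting lemma is proved in the appendix.

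We write $\mathbb R^n_+$ and $\mathbb R^n_{++}$ for the nonnegative and positive orthants, and $\partial f$ for the subdifferential of convex analysis. For $z\in\mathbb R^n_+$ and $x\in\mathbb R^n_{++}$, we set

$$K(z,x)=\sum_{i=1}^n\Big(z_i\log\frac{z_i}{x_i}-z_i+x_i\Big),$$

with $0\log0=0$. Each term of this sum is nonnegative.

## 2. Entropic Proximal Point Algorithms

The following assumptions on the kernel are in force throughout.

**Assumptions 1.**
(i) $\phi$ is differentiable and strictly convex on $(0,\infty)$, and $\phi(1)=0$.
(ii) $\lim_{t\to0^+}\phi'(t)=-\infty$.
(iii) $\phi'(t)=t-1+O((t-1)^2)$ as $t\to1$.

We define $\phi(0)$ as a limit, possibly infinite. The derivative $\phi'$ is an increasing homeomorphism from $(0,\infty)$ onto an open interval $J\supset(-\infty,0]$. Its inverse is denoted by $\theta$.

**Remark 1.** After normalization, (iii) holds whenever $\phi''(1)>0$ and $\phi'''(1)$ exists. It also follows from (U) and (1.3) together, and (1.3) implies (L).

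**Assumptions 2.**
(i) $f$ is closed and convex, is finite at some point of $\mathbb R^n_{++}$, and is inf-compact on $\mathbb R^n_+$.
(ii) $\lambda_k>0$ for all $k$, and $\sum_k\lambda_k^{-1}=\infty$.

**Definition 2.1.** *The entropic proximal point algorithm is the recurrence (1.2), started at a point $x^1\in\mathbb R^n_{++}$.*

The function minimized in (1.2) is inf-compact and strictly convex, so it has a unique minimizer. This minimizer is positive. Otherwise, by Assumption 1 (ii), the directional derivative towards a positive point of $\operatorname{dom}f$ would be $-\infty$.

To any sequence $(x^k)$ in $\mathbb R^n_{++}$ we associate

$$t_i^k=\frac{x_i^{k+1}}{x_i^k},\qquad a_i^k=\phi'(t_i^k),\qquad \mu_k(z)=\langle a^k,z-x^{k+1}\rangle .$$

Such a sequence is generated by the algorithm if and only if

$$-\lambda_ka^k\in\partial f(x^{k+1})\qquad\text{for all }k.\tag{2.1}$$

In that case

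$$\lambda_k\,\mu_k(z)\ge f(x^{k+1})-f(z)\qquad\text{for all }z.\tag{2.2}$$

Now $\mu_k(x^k)=-\sum_ix_i^k(t_i^k-1)\phi'(t_i^k)\le0$, so the values $f(x^k)$ are nonincreasing. Hence the iterates are bounded, and

$$\mu_k(x^m)\ge0\qquad\text{for all }m>k.\tag{2.3}$$

## 3. Convergence analysis

### 3.1. Preliminary estimates

We begin with four inequalities for the kernel.

**Lemma 3.1.** *There is a constant $A\ge1$ such that, for all $t>0$,*

$$(\sqrt t-1)^2\le A(t-1)\phi'(t),\qquad t-1-t\phi'(t)\le A(t-1)\phi'(t).\tag{3.1}$$

*If (L) holds, $A$ can be chosen so that also*

$$t-1-t\phi'(t)\le A(\sqrt t-1)^2\quad(t>0),\qquad t|\phi'(t)|\le A\quad(t\le1).\tag{3.2}$$

*Proof.* On $[1/2,2]$, both $(\sqrt t-1)^2$ and $(t-1)\phi'(t)$ are comparable to $(t-1)^2$. On the same interval, $t-1-t\phi'(t)=O((t-1)^2)$ by Assumption 1 (iii).

For $t\ge2$, the quantity $(\sqrt t-1)^2$ is comparable to $t-1$. Moreover $(t-1)\phi'(t)\ge\phi'(2)(t-1)$ and $t-1-t\phi'(t)\le t-1$.

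For $t\le1/2$, the quantity $(\sqrt t-1)^2$ is comparable to $1$. Moreover $(t-1)\phi'(t)\ge|\phi'(t)|/2\ge|\phi'(1/2)|/2$ and $t-1-t\phi'(t)\le t|\phi'(t)|$. ∎

Set

$$\epsilon_k=\sum_{i=1}^nx_i^k\max\{0,\ t_i^k-1-t_i^ka_i^k\},\qquad \sigma_k=\sum_{i=1}^n\Big(\sqrt{x_i^{k+1}}-\sqrt{x_i^k}\Big)^2 .$$

Inequality (1.3) says that $\epsilon_k$ always vanishes. Under (L) we only have $\epsilon_k\le A\sigma_k$.

The next two statements follow the classical analysis [11, 14].

**Lemma 3.2.** *Assume (U). For every sequence in $\mathbb R^n_{++}$ and every $z\in\mathbb R^n_+$,*

$$K(z,x^{k+1})+\mu_k(z)\le K(z,x^k)+\epsilon_k.\tag{3.3}$$

*Proof.* A direct computation gives

$$K(z,x^k)-K(z,x^{k+1})-\mu_k(z)=\sum_iz_i(\log t_i^k-a_i^k)-\sum_ix_i^k(t_i^k-1-t_i^ka_i^k).$$

The first sum is nonnegative by (U), and the second is at most $\epsilon_k$. ∎

**Proposition 3.3.** *Under Assumptions 2 and (U), $f(x^k)$ converges to the optimal value of (1.1).*

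*Proof.* By (3.1) and (2.2), for $k\ge2$,

$$\epsilon_k\le-A\mu_k(x^k)\le A\big(f(x^k)-f(x^{k+1})\big)/\lambda_k.$$

Let $z$ be a minimizer. Summing (3.3) and using (2.2), we see that the partial sums of

$$\sum_{k\ge2}\lambda_k^{-1}\Big[f(x^{k+1})-f(z)-A\big(f(x^k)-f(x^{k+1})\big)\Big]$$

are at most $K(z,x^2)$. The bracket tends to $\lim f(x^k)-f(z)\ge0$. Since $\sum\lambda_k^{-1}=\infty$, this limit is zero. ∎

### 3.2. Counting the large steps

Our aim is to prove that $\sum\sigma_k<\infty$ using (2.3) alone. The tool is the following lemma, whose proof is deferred to Section 7.

**Lemma 3.4.** *Let $d,W\ge1$ be integers and let $P\ge2$. Let $w_1,\dots,w_N\in[0,1]^d$, with $N\le P$. Let $\nu_1,\dots,\nu_N$ be linear forms on $\mathbb R^d$ whose coefficients are at most $P^2$ in absolute value. Assume that*

*(i) $\nu_p(w_q-w_p)\ge1$ whenever $q>p+W$;*

*(ii) $\sum_{p<q-W}|\nu_p(w_q)|\le P$ for every $q$.*

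*Then, for every $\Lambda\ge1$,*

$$N\le C_d\,\big(P/\Lambda+W\Lambda^d\big)\log P,$$

*where $C_d$ depends only on $d$.*

The lemma cannot be applied directly to the forms $\mu_k$. Their coefficients may be arbitrarily large in the coordinates that tend to zero. We deal with this by an induction on the number of such coordinates.

**Proposition 3.5.** *Assume (U) and (L). Every bounded sequence in $\mathbb R^n_{++}$ that satisfies (2.3) has $\sum_k\sigma_k<\infty$.*

*Proof.* Multiplying the sequence by a constant preserves (2.3), so we may assume that $x_i^k\le1$ for all $i$ and $k$. Then $\sigma_k\le n$. Fix a horizon $T$ and put

$$E=\sum_{k<T}\sigma_k,\qquad K_0=\sum_{i=1}^n\big(1-\log x_i^1\big),\qquad G=K_0+AE .$$

Note that $G\ge n$ and $G\ge E$. We shall find $\delta>0$ and $C$, independent of $T$, such that $E\le CG^{1-\delta}$.

*First part: bounds on the forms $\mu_k$.* We have $K(z,x^1)\le K_0$ for $z\in[0,1]^n$. Sum (3.3) with $z=x^m$, and use (2.3) and $\epsilon_k\le A\sigma_k$. This gives

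$$\sum_{k<m}\mu_k(x^m)\le G,\qquad K(x^m,x^k)\le G\qquad(k\le m\le T).\tag{3.4}$$

For $k<T$, let

$$M_i(k)=\max\{x_i^m:\ k<m\le T\}.$$

This is nonincreasing in $k$ and at most $1$. We claim that

$$M_i(k)\,|a_i^k|\le3nAG.\tag{3.5}$$

Choose $m\in(k,T]$ with $x_i^m=M_i(k)$. If $a_i^k>0$, then (U) and (3.4) give

$$M_i(k)\,a_i^k\le x_i^m\log(x_i^m/x_i^k)\le K(x^m,x^k)+1\le2G .$$

If $a_i^k<0$, then $\mu_k(x^m)\ge0$ yields

$$M_i(k)\,|a_i^k|\le\sum_{l:\,a_l^k>0}a_l^kM_l(k)+\sum_{l:\,a_l^k<0}|a_l^k|\,x_l^{k+1}\le2nG+nA.$$

Here we used the previous case and (3.2). This proves (3.5).

*Second part: a recursive inequality.* Fix $s\in(0,n]$, and suppose that the set

$$S(s)=\{k<T:\ \sigma_k>s\}$$

is not empty. Put

$$P=12n^2A^2\,G/s.$$

Then $P\ge12$ and $|S(s)|\le E/s\le P$.

Call a subset $S\subset S(s)$ *steady* in the coordinate $i$ if $M_i(k)\le P\,M_i(m)$ for all $k,m\in S$. For $0\le r\le n$, let $N_r$ be the largest cardinality of a subset that is steady in at least $n-r$ coordinates. Set $N_{-1}=1$. Thus $N_r\ge1$ for all $r$, and $N_n=|S(s)|$. We show that, for every $\Lambda\ge1$,

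$$N_r\le C\big(P/\Lambda+N_{r-1}\Lambda^{n+1}\big)\log P\qquad(0\le r\le n),\tag{3.6}$$

where $C$ depends only on $n$.

Let $S=\{k_1<\dots<k_N\}$ be steady in a set $I$ of $n-r$ coordinates, and put $W=N_{r-1}$. Let $h\notin I$. The set $\{k_p,\dots,k_{p+W}\}$ has more than $N_{r-1}$ elements and is steady in $I$, so it is not steady in $h$. By monotonicity, $M_h(k_{p+W})<M_h(k_p)/P$. Therefore

$$\max\big\{x_h^{k_q},\,x_h^{k_q+1}\big\}\le M_h(k_p)/P\qquad(h\notin I,\ q>p+W).\tag{3.7}$$

For $W+1<p\le N$, define a vector $w_p\in\mathbb R^I\times\mathbb R$ and a linear form $\nu_p$ on this space by

$$w_p=\Big(\big(x_i^{k_p}/M_i(k_1)\big)_{i\in I},\ 1\Big),$$

$$\nu_p(w)=\frac{2A}{s}\Big(\sum_{i\in I}a_i^{k_p}M_i(k_1)\,w_i-\langle a^{k_p},x^{k_p+1}\rangle\,w_0\Big),$$

where $w_0$ is the last coordinate of $w$. The entries of $w_p$ lie in $[0,1]$. By steadiness and (3.5), the coefficients of $\nu_p$ are at most

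$$\frac{2A}{s}\,3n^2AG\,P\le P^2$$

in absolute value. By construction,

$$\frac{s}{2A}\,\nu_p(w_q)=\mu_{k_p}(x^{k_q})-\sum_{h\notin I}a_h^{k_p}x_h^{k_q}.\tag{3.8}$$

Suppose first that $q>p+W$. By (3.7) and (3.5), the last sum in (3.8) is at most $3n^2AG/P=s/(4A)$ in absolute value. With (2.3), we get

$$-\frac12\le\nu_p(w_q)\le\frac12+\frac{2A}{s}\,\mu_{k_p}(x^{k_q}).\tag{3.9}$$

Suppose next that $q=p$, and write $k=k_p$. Then (3.8) reads

$$\frac{s}{2A}\,\nu_p(w_p)=-\sum_{i\in I}x_i^k(t_i^k-1)a_i^k-\sum_{h\notin I}a_h^kx_h^{k+1}.$$

Since $p>W+1$, inequality (3.7) for the pair $(1,p)$ gives $x_h^k\le1/P$ and $x_h^{k+1}\le1/P$ for $h\notin I$. The coordinates outside $I$ thus contribute at most $n/P$ to $\sigma_k$. By (3.1), the first sum above is at least $(s-n/P)/A$. By (3.2), $-a_h^kx_h^{k+1}\le Ax_h^k\le A/P$ for $h\notin I$. Hence

$$\frac{s}{2A}\,\nu_p(w_p)\le-\frac sA+\frac{2nA}{P}\le-\frac{3s}{4A},\qquad\text{that is,}\qquad\nu_p(w_p)\le-\frac32.\tag{3.10}$$

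Inequalities (3.9) and (3.10) give hypothesis (i) of Lemma 3.4. Hypothesis (ii) follows from (3.9) and (3.4), since

$$\sum_{p<q-W}|\nu_p(w_q)|\le\frac N2+\frac{2AG}{s}\le P .$$

Apply the lemma to the indices $p>W+1$, in dimension $|I|+1\le n+1$. Absorbing the first $W+1$ indices into the constant, we obtain (3.6).

*Third part: conclusion.* Suppose that $N_{r-1}\le CP^{1-\eta}$ for some $\eta\in(0,1]$. This is true for $r=0$ with $\eta=1$. Taking $\Lambda=P^{\eta/(n+2)}$ in (3.6) gives

$$N_r\le C'P^{1-\eta/(n+2)}\log P\le C''P^{1-\eta/(n+3)} .$$

After $n+1$ applications, $|S(s)|\le C(G/s)^{1-\delta}$, where $\delta=(n+3)^{-(n+1)}$ and $C$ depends only on $n$ and $A$. Therefore

$$E=\int_0^n|S(s)|\,ds\le\frac{C\,n^\delta}{\delta}\,(K_0+AE)^{1-\delta}.$$

Since $E$ is finite and $\delta>0$, this bounds $E$ independently of $T$. ∎

### 3.3. Main convergence result

**Theorem 3.6.** *Under Assumptions 2, (U) and (L), the entropic proximal point algorithm converges to a minimizer $x^*$ of (1.1). Moreover,*

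$$f(x^{k+1})-f(x^*)=O\Big(1\Big/\sum_{j\le k}\lambda_j^{-1}\Big).$$

*Proof.* The iterates are bounded and satisfy (2.3). Proposition 3.5 gives $\sum\epsilon_k\le A\sum\sigma_k<\infty$.

Let $x^*$ be an accumulation point. Passing to the limit in (2.3), we have $\mu_k(x^*)\ge0$ for all $k$. By (3.3),

$$K(x^*,x^{k+1})\le K(x^*,x^k)+\epsilon_k,$$

so $K(x^*,x^k)$ converges. It tends to zero along a subsequence, hence its limit is zero. Thus $x^k\to x^*$.

Now let $z$ be a minimizer. By monotonicity of the values, (2.2) and (3.3),

$$\big(f(x^{k+1})-f(z)\big)\sum_{j\le k}\lambda_j^{-1}\le\sum_{j\le k}\mu_j(z)\le K(z,x^1)+\sum_{j}\epsilon_j .$$

This gives the rate. Since $f$ is closed, $x^*$ is a minimizer. ∎

**Remark 2.** Let $\phi$ satisfy (U) and (L). Theorem 3.6 remains true for any positive sequence satisfying (2.1) with arbitrary numbers $a_i^k\in[\phi'(t_i^k),\log t_i^k]$. Indeed, (3.1) and (3.2) hold for these numbers with $A^2$ in place of $A$, because $(t-1)\log t\ge(\sqrt t-1)^2$. The proofs use nothing else about the kernel. Positive iterates are therefore also covered for locally Lipschitz kernels that are neither convex nor differentiable, and that vary with $i$ and $k$, as long as their Clarke subgradients lie between $\phi'$ and $\log$.

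**Remark 3.** If $\inf\lambda_k>0$, the first inequality in the proof of Proposition 3.3 already gives $\sum\epsilon_k<\infty$. The iterates then converge under (U) alone, in agreement with [11].

## 4. Necessity of the two conditions

The objectives constructed in this section have the form

$$f(x)=\max\Big\{\sup_{k\ge1}h_k(x),\ \|x\|_1-R\Big\},\tag{4.1}$$

where the $h_k$ are affine functions with bounded coefficients. Such an $f$ is convex, Lipschitz and inf-compact on $\mathbb R^n$. For $R$ large, it equals $\sup_kh_k$ on any given bounded set.

### 4.1. Convergence to a nonoptimal point

The first lemma shows that the motion of two coordinates can be prescribed almost freely, provided they tend to zero fast enough. A third coordinate acts as a clock which selects the active affine piece.

**Lemma 4.1.** *Let $(\lambda_k)$ be positive and nonincreasing. Let $s_1^k,s_2^k\in J$ be such that the numbers $\lambda_ks_i^k$ are bounded. Assume that, for some $q,\eta,C>0$ and $\vartheta\in(0,1)$, and for all $k\ge1$,*

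$$\lambda_k(s_1^k+qs_2^k)\ge\eta,\qquad\prod_{j\le k}\theta(s_i^j)\le C\lambda_k\vartheta^k\quad(i=1,2).\tag{4.2}$$

*Then there are a function $f$ of the form (4.1) on $\mathbb R^3$ and a nonempty open set of starting points from which the algorithm converges to $0$, although $0$ does not minimize $f$ on $\mathbb R^3_+$. Along these orbits, $a_i^k=s_i^k$ for $i=1,2$.*

*Proof.* We first construct the clock. Put

$$\omega=\sqrt\vartheta,\qquad\beta=-\phi'(\omega)/2>0,\qquad r=\theta(-\beta)<1,\qquad s_3^k=-\beta(1+\omega^k).$$

Then $\omega\le\theta(s_3^k)\le r$. Define $y_1=1$ and $y_{k+1}=\theta(s_3^k)y_k$, so that $\omega^k\le y_{k+1}\le ry_k$. The slopes $\beta_k=-\lambda_ks_3^k$ are positive and satisfy

$$\beta_k-\beta_{k+1}\ge\lambda_k\beta(1-\omega)\omega^k.\tag{4.3}$$

Let

$$m_k=\sqrt{y_{k+1}y_{k+2}},\qquad c_k=\sum_{j\ge k}(\beta_j-\beta_{j+1})m_j,\qquad\ell_k(y)=\beta_ky-c_k .$$

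The $c_k$ are positive and tend to zero, and

$$\ell_j(y)-\ell_{j+1}(y)=(\beta_j-\beta_{j+1})(y-m_j).\tag{4.4}$$

We have $m_j\le r^{1/2}y_{k+1}$ for $j\ge k$, and $m_j\ge r^{-1/2}y_{k+1}$ for $j<k$. Take $y=\gamma y_{k+1}$ with $r^{1/4}<\gamma<r^{-1/4}$. By (4.4), $\ell_j(y)$ increases with $j$ up to $j=k$ and decreases afterwards. Using (4.3) at the indices $k-1$ and $k$, we obtain a constant $c>0$, independent of $k$ and $\gamma$, such that

$$\ell_k(\gamma y_{k+1})-\ell_j(\gamma y_{k+1})\ge c\,\lambda_k\omega^{2k}=c\,\lambda_k\vartheta^k\qquad(j\ne k).\tag{4.5}$$

Now define

$$h_k(x)=\ell_k(x_3)-\lambda_k(s_1^kx_1+s_2^kx_2),$$

so that $\nabla h_k=-\lambda_k(s_1^k,s_2^k,s_3^k)$. Take a starting point with $0<x_1^1,x_2^1<\varepsilon$ and $x_3^1=\gamma$. Consider the sequence $x_i^{k+1}=\theta(s_i^k)x_i^k$, $i=1,2,3$. It satisfies $a_i^k=s_i^k$, it tends to $0$, and

$$x_3^{k+1}=\gamma y_{k+1},\qquad x_i^{k+1}\le\varepsilon C\lambda_k\vartheta^k\quad(i=1,2).$$

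Let $B$ bound the numbers $\lambda_k|s_i^k|$, $i=1,2$, and choose $\varepsilon$ with $4BC\varepsilon\le c$. By (4.5), $h_k(x^{k+1})\ge h_j(x^{k+1})$ for all $j$.

Choose $R$ in (4.1) so that $f=\sup_jh_j$ on a bounded set containing all these sequences, the origin and the point $(1,q,0)$. Then $f\ge h_k$, with equality at $x^{k+1}$. This is (2.1), so the sequence is the one generated by the algorithm. Finally, by (4.2),

$$f(0)=\sup_k(-c_k)=0,\qquad f(1,q,0)\le-\eta .\qquad∎$$

Under (U), the two requirements in (4.2) are incompatible, because $\log\theta(s)\ge s$. A single violation of (U) is enough to reconcile them.

**Theorem 4.2.** *Assume that (U) fails, and let $\lambda_k=\lambda>0$ for all $k$. There are a function $f$ of the form (4.1) on $\mathbb R^3$ and a nonempty open set of starting points from which the algorithm converges to a point that does not solve (1.1).*

*Proof.* Put $L=\log\theta$, so that $L(s)=s+o(s)$ as $s\to0$. By hypothesis, there is $s_0\in J$ with

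$$\kappa=s_0-L(s_0)>0.$$

For a large integer $q$, let $(s_1^k,s_2^k)$ be periodic with period $q+1$. In each period it takes the value

$$\Big(s_0,\ \frac{\kappa/8-s_0}{q}\Big)\ \text{ once, and the value }\ \Big(\frac{\kappa/2-s_0}{q},\ \frac{s_0-3\kappa/8}{q^2}\Big)\ \ q\text{ times}.$$

The combination $s_1^k+qs_2^k$ equals $\kappa/8$ or $\kappa/(8q)$. This gives the first requirement of (4.2).

Let $\Sigma_i$ be the sum of $L(s_i^k)$ over one period. As $q\to\infty$,

$$\Sigma_1\to(s_0-\kappa)+\Big(\frac\kappa2-s_0\Big)=-\frac\kappa2,\qquad q\,\Sigma_2\to\Big(\frac\kappa8-s_0\Big)+\Big(s_0-\frac{3\kappa}8\Big)=-\frac\kappa4 .$$

Fix $q$ so large that all entries lie in $J$ and both sums are negative. The products in (4.2) then decay geometrically, and Lemma 4.1 applies. ∎

**Remark 4.** In [9, Assumptions 2 (v)], the inequalities (U) and (1.3) are quoted as alternative sufficient conditions. Theorem 4.2 shows that (1.3) is not sufficient on its own. The kernel defined by (5.2) below satisfies (1.3) and violates (U).

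### 4.2. Oscillation of the iterates

When (L) fails, the collapse of one tiny coordinate can pay for a step of fixed length in another.

**Theorem 4.3.** *Assume that (L) fails. There is a bounded nonconvergent sequence $(x^k)$ in $\mathbb R^2_{++}$ with the following property. For any positive numbers $\bar\lambda_k$, it is generated by the algorithm for some $f$ of the form (4.1) and some relaxation sequence with $\lambda_k\le\bar\lambda_k$ and $\lambda_k\to0$.*

*Proof.* Let $x_2^k$ be $1$ for odd $k$ and $2$ for even $k$. Put $B=\max\{\phi'(2),|\phi'(1/2)|\}$. Starting from $x_1^1=1$, use the failure of (L) to choose successively $t_1^k\le1/2$ such that

$$x_1^{k+1}|a_1^k|=x_1^k\,t_1^k\,|\phi'(t_1^k)|\ge2B+2 .$$

For $m\ge k+2$ we have $x_1^m\le x_1^{k+1}/2$, and hence

$$\mu_k(x^m)\ge\tfrac12x_1^{k+1}|a_1^k|-B\ge1.\tag{4.6}$$

Set $\lambda_0=1$ and

$$\lambda_k=\min\Big\{\bar\lambda_k,\ \frac{\lambda_{k-1}}{2+2\|a^k\|}\Big\},\qquad h_k(x)=\lambda_k\big(1-\mu_k(x)\big).$$

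The $h_k$ have bounded coefficients, and $h_k(x^{k+1})=\lambda_k$. For $j<k$, (4.6) gives $h_j(x^{k+1})\le0$. For $j>k$, since the sequence has diameter at most $2$,

$$h_j(x^{k+1})\le\lambda_j(1+2\|a^j\|)\le\lambda_{j-1}\le\lambda_k .$$

So for $R$ large, the function (4.1) satisfies $f\ge h_k$ with equality at $x^{k+1}$. As $\nabla h_k=-\lambda_ka^k$, condition (2.1) holds. ∎

**Remark 5.** The sequence is fixed before the bounds $\bar\lambda_k$ are chosen, so these bounds may depend on the iterates. In particular, the relaxation rule of [9, Theorem 5.2], which makes all accumulation points optimal, does not force the iterates to converge.

### 4.3. The characterization

**Theorem 4.4.** *Let $\phi$ satisfy Assumptions 1 and fix $n\ge3$. Consider all objectives and relaxation sequences satisfying Assumptions 2, and all starting points in $\mathbb R^n_{++}$.*

*(i) The values $f(x^k)$ always converge to the optimal value if and only if (U) holds.*

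*(ii) The iterates $x^k$ always converge to a minimizer if and only if (U) and (L) hold.*

*Proof.* Sufficiency is given by Proposition 3.3 and Theorem 3.6. Necessity follows from Theorems 4.2 and 4.3. To carry those examples to dimension $n$, add $|x_i-1|$ to $f$ for each extra coordinate, and start that coordinate at $1$. ∎

## 5. Applications

### 5.1. Classical divergences

The power divergences have $\phi'(t)=(t^\gamma-1)/\gamma$, with $\phi'=\log$ for $\gamma=0$. They satisfy Assumptions 1 exactly when $\gamma\le0$, and then (U) holds. Condition (L) means $\gamma\ge-1$. Convergence of the iterates is therefore guaranteed exactly for $-1\le\gamma\le0$. For Neyman's kernel $\phi(t)=(t-1)^2/(2t)$, which has $\gamma=-2$, the values converge but the iterates need not.

Any kernel whose derivative grows faster than $\log t$ violates (U). An example is the logarithmic-quadratic kernel

$$\phi(t)=\tfrac\alpha2(t-1)^2+(1-\alpha)(t-1-\log t),\qquad0<\alpha<1.$$

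In [2] such kernels are used with weights $x_i^2$ in place of $x_i$. Theorem 4.2 shows that with the weights $x_i$ they can fail.

In the other direction, (L) restricts $\phi$ only near zero. For instance, Theorem 3.6 covers the kernel with $\phi'(t)=\log t$ for $t\le1$ and $\phi'(t)=(1-t^{-2})/2$ for $t\ge1$. This kernel violates (1.3) at every $t>1$.

### 5.2. Multiplier methods

Consider the program

$$(P)\qquad\max_{u\in\mathcal C}\ g_0(u)\quad\text{subject to}\quad g_i(u)\le0,\quad i=1,\dots,n.$$

Here $\mathcal C$ is compact and convex, $g_0$ is concave, $g_1,\dots,g_n$ are convex, and all these functions are continuous. We assume Slater's condition: some $u\in\mathcal C$ satisfies all constraints strictly. Writing $g=(g_1,\dots,g_n)$, the dual function

$$f(x)=\max_{u\in\mathcal C}\ g_0(u)-\langle x,g(u)\rangle$$

then satisfies Assumption 2 (i).

Let $\phi^*$ be the conjugate of $\phi$, so that $(\phi^*)'=\theta$ on $J$. The associated multiplier method is

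$$u^k\in\operatorname{argmax}_{u\in\mathcal C}\ g_0(u)-\lambda_k\sum_{i=1}^nx_i^k\,\phi^*\Big(\frac{g_i(u)}{\lambda_k}\Big),\qquad x_i^{k+1}=x_i^k\,\theta\Big(\frac{g_i(u^k)}{\lambda_k}\Big).\tag{5.1}$$

It is well known [12, 13] that $u^k$ maximizes the Lagrangian at $x^{k+1}$. Thus $-g(u^k)\in\partial f(x^{k+1})$ and $g(u^k)=\lambda_ka^k$. By (2.1), the multipliers are the iterates of (1.2) for the dual function.

**Corollary 5.1.** *Let $\phi$ satisfy Assumptions 1. The multipliers in (5.1) converge to a dual solution for every program (P), every positive start and every relaxation sequence with $\sum\lambda_k^{-1}=\infty$ if and only if*

$$\theta(s)\ge e^s\ \text{ for all }s\in J,\qquad\text{and}\qquad\theta(s)=O(1/|s|)\ \text{ as }s\to-\infty .$$

*Suppose that the first condition fails. Then there is a program with a linear objective and three linear constraints on which, for constant $\lambda_k$ and an open set of starting multipliers, every convex combination of the $u^k$ violates some constraint by a fixed positive amount.*

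*Proof.* The two conditions are (U) and (L) in the variable $s=\phi'(t)$. Their sufficiency is Theorem 3.6.

For necessity, we show that every function of the form (4.1) is the dual function of a program (P). Write its affine pieces, including those of $\|x\|_1-R$, as $\alpha-\langle p,x\rangle$. Let $\mathcal C$ be the closed convex hull of the pairs $(\alpha,p)$, and put $g_0(\alpha,p)=\alpha$ and $g(\alpha,p)=p$. The pair $(-R,(-1,\dots,-1))$ is a Slater point. Theorems 4.2 and 4.3 now give necessity.

In the example of Theorem 4.2, $g_i(u^k)=\lambda_ks_i^k$ for $i=1,2$. By (4.2), the linear function $g_1+qg_2$ is at least $\eta$ at each $u^k$, and hence on their convex hull. ∎

A standard safeguard against overflow in the exponential method of multipliers [5] continues the penalty by a quadratic beyond a threshold $\bar s>0$. This corresponds to

$$\theta(s)=e^s\quad(s\le\bar s),\qquad\theta(s)=e^{\bar s}(1+s-\bar s)\quad(s\ge\bar s).\tag{5.2}$$

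By Corollary 5.1, the safeguarded method can fail, however large $\bar s$ is. Increasing the penalty parameter $1/\lambda_k$ geometrically does not repair it.

**Corollary 5.2.** *Let $\theta$ be given by (5.2), and let $\lambda_k=\rho^k$ with $0<\rho<1$. There are a program (P) with three constraints and an open set of starting multipliers for which (5.1) converges to a nonoptimal multiplier, and the constraint violation stays bounded away from zero.*

*Proof.* Here $J=\mathbb R$. Take $(s_1^k,s_2^k)=\rho^{-k}(2,-1)$ for odd $k$ and $\rho^{-k}(-1,2)$ for even $k$. The first requirement of (4.2) holds with $q=\eta=1$.

We have $\log\theta(-\rho^{-j})=-\rho^{-j}$ and $\log\theta(2\rho^{-j})=O(j)$. For $k\ge2$, the logarithm of each product in (4.2) is therefore at most $-\rho^{-(k-1)}+O(k^2)$. So the second requirement holds as well. We conclude by Lemma 4.1 and the proof of Corollary 5.1. ∎

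**Remark 6.** These results concern a penalty parameter common to all constraints. Methods that scale it separately by each multiplier [2, 4, 15] are different algorithms, to which our counterexamples do not apply.

## 6. Conclusion

For kernels satisfying Assumptions 1, we have characterized the convergence of exact entropic proximal methods on inf-compact convex problems. The classical upper bound on $\phi'$ is necessary, while the classical lower bound reduces to a growth condition at the origin. Under (U) and (1.3), the existence of a minimizer already keeps the iterates bounded [14]. We do not know whether the same is true under (U) and (L). Nor do we know whether Theorem 3.6 holds when Assumption 1 (iii) is weakened to $\phi''(1)=1$.

## 7. Appendix

*Proof of Lemma 3.4.* Let $e_1,\dots,e_d$ be the canonical basis of $\mathbb R^d$. For $1\le q\le N$, put

$$B_q=\{w_q,\dots,w_N\}\cup\{P^{-2}e_1,\dots,P^{-2}e_d\}.$$

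Let $V_q$ be the largest absolute value of the determinant of $d$ vectors of $B_q$. The sequence $(V_q)$ is nonincreasing, and

$$P^{-2d}\le V_q\le d^{d/2},$$

the upper bound being Hadamard's inequality. Group the indices according to the value of $\lfloor\log_2V_q\rfloor$. This splits $\{1,\dots,N\}$ into at most $C'_d\log P$ intervals, on each of which $V_q$ varies by a factor of at most $2$.

Fix such an interval $\mathcal I$, with last element $\bar q$. Choose $b_1,\dots,b_d\in B_{\bar q}$ attaining $V_{\bar q}$. For $p\in\mathcal I$, replacing any one $b_l$ by $w_p$ gives $d$ vectors of $B_p$, whose determinant is at most $V_p\le2V_{\bar q}$ in absolute value. By Cramer's rule, the coordinates of $w_p$ in the basis $(b_l)$ lie in $[-2,2]$.

For $p\in\mathcal I$ with $p<\bar q-W$, put

$$n_p=\sum_{l=1}^d|\nu_p(b_l)| .$$

If $b_l=w_q$ with $q\ge\bar q$, the sum of $|\nu_p(b_l)|$ over these $p$ is at most $P$, by (ii). If $b_l=P^{-2}e_i$, each term is at most $1$, so the sum is at most $N\le P$. Hence $\sum_pn_p\le dP$, and at most $dP/\Lambda$ of these indices have $n_p>\Lambda$.

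It remains to count those with $n_p\le\Lambda$. Cut the cube $[-2,2]^d$ of coordinates into at most $(5\Lambda)^d$ cubes of side smaller than $1/\Lambda$. Suppose that $p<q$ are two such indices and that $w_p$ and $w_q$ fall in the same small cube. Then $|\nu_p(w_q-w_p)|<1$, and (i) forces $q\le p+W$. Each small cube thus accounts for at most $W+1$ of these indices.

Adding the last $W+1$ indices of $\mathcal I$, we obtain

$$|\mathcal I|\le\frac{dP}{\Lambda}+(W+1)(5\Lambda)^d+W+1 .$$

Summing over the intervals proves the lemma. ∎
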